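# Tail copulae given several extremes: classification and limits of nonparametric estimation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A conditional tail copula is the limiting probability that some components of a random vector are extreme, given that others are. Schmidt and Stadtmüller estimate it when the whole vector is tail dependent. We determine what survives without this assumption when at least two components are conditioned on. On the open orthant, the possible limits are exactly the scale-invariant functions of Baire class one whose sections are limits of continuous distribution functions. If the conditioning event has finite lower tail order, the limit $L$ must be a ratio formed from a homogeneous measure, even without regular variation. The least degree $\kappa(L)\ge1$ of such a measure equals the least tail order compatible with $L$. For iid data and a remainder $O(u^\rho)$ at a point where $L>0$, the local minimax exponent is at most $\rho/(2\rho+\kappa(L))$, with equality for a suitable copula if $\kappa(L)<\infty$. When the conditioning probability is at least of order $u^\kappa$, $\kappa>1$, we find the exact threshold condition for consistency of the rank estimator of the tail-dependence coefficient. It is polynomially stronger than with known margins, and averaging over thresholds closes the gap. No estimator is locally uniformly consistent for all copulae with a smooth limit.

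Keywords: Tail copula, Tail dependence, Tail order, Hidden regular variation, Rank statistics, Consistency, Minimax lower bound.

## 1. Introduction

A stress test asks how likely some positions are to suffer extreme losses once several others have done so. Schmidt and Stadtmüller (2003, Definition 1) formalize this by a tail copula $\Lambda^{I,J}$, the limiting probability of extremes in the components $I$ given extremes in the components $J$. Their Theorem 9 writes it as a ratio of two ordinary tail copulae, provided that all components are jointly tail dependent. Under this prerequisite, their Theorems 10 and 11 state asymptotic normality and strong uniform consistency of a rank estimator. For consistency they require of the intermediate threshold $k$ only that $k/\log\log m\to\infty$, where $m$ is the sample size.

The definition reaches much further than these theorems. If $|J|\ge2$, a positive limit may exist although all pairs are tail independent. This happens even for Gaussian copulae (cf. Das and Fasen-Hartmann (2024), Example 3.12). The present paper asks which limits can occur and how far the estimation results extend.

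The diagonal value of $\Lambda^{I,J}$ is studied by Li (2009), and a related coefficient is estimated under regular variation by Chiapino, Sabourin and Segers (2019). Beyond tail dependence, the usual framework is hidden regular variation (Ledford and Tawn (1997), Resnick (2002), Hua and Joe (2011)). It postulates that the normalized joint tail converges to a homogeneous measure. Rank estimators in this framework are treated by Draisma et al. (2004) and Lalancette, Engelke and Volgushev (2021). Bladt (2026) covers any dimension and censored data, again assuming convergence of the normalized joint tail. Das and Resnick (2011) derive regular variation from conditional limit laws holding in both directions. Optimal rates for the stable tail-dependence function are due to Drees and Huang (1998).

We start only from the existence of one conditional limit. Our main result is a converse to the ratio formula of Schmidt and Stadtmüller. Unless the conditioning event is rarer than every power of the level, the limit is always a ratio formed from a homogeneous measure. Otherwise it can be almost anything. Consequently, the shape of the limit alone bounds the number of usable observations, and with it the rate of every estimator. To our knowledge, this classification and the resulting bounds are new.

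Section 2 contains the definitions and Section 3 the classification. The estimators are introduced in Section 4. Section 5 gives a risk bound and a central limit theorem that need neither smoothness nor regular variation. Section 6 finds the limits of consistency, and Section 7 those of the rate. Three technical lemmas are proved in the Appendix.

## 2. Conditional tail copulae and tail order

Throughout, $p\ge1$, $q\ge2$ and $n=p+q$. The index sets are $I=\{1,\dots,p\}$ and $J=\{p+1,\dots,n\}$. Let $U=(X,Y)\in[0,1]^p\times[0,1]^q$ have distribution function $C$, a copula, which we identify with its measure. Points are written $z=(x,y)$. Inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. We treat lower tails; upper tails follow by reflection.

**Definition 1 (Conditional tail copula).** *Suppose that $V(u):=\mathbb P(Y\le u\mathbf 1)>0$ for all $u>0$. If*

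$$L(z):=\lim_{u\to0}L_u(z),\qquad L_u(z):=\mathbb P(X\le ux\mid Y\le uy),\tag{2.1}$$

*exists for every $z\in(0,\infty)^n$, then $L$ is the conditional tail copula of $C$. The (lower) tail order of the conditioning event is*

$$\operatorname{ord}(C):=\liminf_{u\to0}\frac{\log V(u)}{\log u}\in[1,\infty].$$

The function $L$ is $\Lambda_L^{I,J}$ of Schmidt and Stadtmüller, who also admit the coordinates $0$ and $\infty$. A zero in $y$ leaves (2.1) undefined, and an infinite coordinate leads to smaller index sets. We fix one pair $(I,J)$ and stay on the open orthant. Joint tail dependence implies $\operatorname{ord}(C)=1$.

*Example.* Let $Z_0,Z_1,Z_2$ be independent standard normal variables and let $C$ be the copula of $\big((Z_1+Z_2)/2+Z_0/\sqrt2,\,Z_1,\,Z_2\big)$. Given $Y\le uy$, both $Z_1$ and $Z_2$ equal $\Phi^{-1}(u)+o_P(1)$. Hence $L\equiv1/2$, while $V(u)=u^2$.

Put $E=[0,\infty]^p\times[0,\infty)^q$, $D(x,y)=[0,x]\times[0,y]$ and $D(y)=[0,\infty]^p\times[0,y]$.

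**Definition 2 (Representation).** *A function $L$ on $(0,\infty)^n$ has a representation of degree $\kappa\in[1,\infty)$ if there is a Borel measure $\nu$ on $E$ with $\nu(D(\mathbf 1))=1$, with $\nu(sB)=s^\kappa\nu(B)$ for all $s>0$ and Borel sets $B$, and with*

$$L(x,y)=\nu(D(x,y))/\nu(D(y)).\tag{2.2}$$

*The infimum of these degrees is denoted by $\kappa(L)$, where $\inf\emptyset=\infty$.*

## 3. Classification of conditional tail copulae

**Theorem 1 (Finite order).**

*i) **(Representation)** If $C$ has conditional tail copula $L$ and $\operatorname{ord}(C)=\kappa<\infty$, then $L$ has a representation of degree $\kappa$.*

*ii) **(Realization)** If a function $L$ has a representation of degree $\kappa$, there is a copula such that, for each $z$, $L_u(z)=L(z)$ for all small $u$. Moreover $V(u)=\gamma u^\kappa/\log(e/u)$ for some $\gamma>0$ and all small $u$.*

*iii) **(Least order)** For every conditional tail copula $L$,*

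$$\kappa(L)=\min\{\operatorname{ord}(C): C\text{ has conditional tail copula }L\}.$$

PROOF. i) The rescaled laws of $U$ need not converge. We therefore average them over scales at the critical exponent, as in the construction of Patterson (1976).

Let $\phi(t)=e^{\kappa t}V(e^{-t})$ for $t\in\mathbb R$. Then $\phi(t)\le e^{\kappa t}$ and $\limsup_{t\to\infty}t^{-1}\log\phi(t)=0$. For $r\in\mathbb N$ and $t_r\ge r$ put

$$w_r(t)=\exp(\kappa t-|t-t_r|/r),\qquad c_r=\int_{\mathbb R}V(e^{-t})w_r(t)\,dt<\infty.$$

Integration over $[t_r-1,t_r]$ gives $c_r\ge e^{-\kappa-1}\phi(t_r)$, whereas $\int_{-\infty}^rw_r\le e^{\kappa r+1-t_r/r}$. There are arbitrarily large $t_r$ with $\phi(t_r)\ge e^{-t_r/(2r)}$. So we can choose $t_r$ with $c_r^{-1}\int_{-\infty}^rw_r\le1/r$. Define

$$\nu_r(B)=c_r^{-1}\int_{\mathbb R}\mathbb P(U\in e^{-t}B)\,w_r(t)\,dt.$$

Replacing $B$ by $sB$ amounts to replacing $w_r(t)$ by $w_r(t+\log s)$. Thus, with $\varepsilon_r=1/r$,

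$$\nu_r(D(\mathbf 1))=1,\qquad e^{-\varepsilon_r|\log s|}s^\kappa\nu_r(B)\le\nu_r(sB)\le e^{\varepsilon_r|\log s|}s^\kappa\nu_r(B).\tag{3.3}$$

In particular $\nu_r(D(y))$ is bounded in $r$. Splitting the integral at $t=r$ yields

$$|\nu_r(D(x,y))-L(z)\nu_r(D(y))|\le\frac1r+\nu_r(D(y))\sup_{u\le e^{-r}}|L_u(z)-L(z)|\to0.$$

Lemma 3 in the Appendix now gives the representation.

ii) Let $(A,B)$ be distributed as $\nu$ restricted to $D(\mathbf 1)$. By homogeneity, $R=\|B\|$ has distribution function $r^\kappa$ on $(0,1]$ and is independent of $\Theta=(A,B)/R$. Let $S$ be independent of $(A,B)$, with distribution function $\ell(s)=1/\log(e/s)$ on $(0,1]$. Put $H(r)=r^\kappa\ell(r)$, so that $T=H(R\vee S)$ is uniform. Set

$$\tilde X_i=A_i\vee T,\qquad \tilde Y_j=B_j\vee S\vee T.$$

Fix $z$. Since $H(r)=o(r)$, for small $u$ the inequality $R\vee S\le u\|y\|$ implies $T\le u\min_lz_l$. For such $u$,

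$$\mathbb P(\tilde X\le ux,\tilde Y\le uy)=u^\kappa\nu(D(x,y))\,\ell(u\min_jy_j),\qquad \mathbb P(\tilde Y\le uy)=u^\kappa\nu(D(y))\,\ell(u\min_jy_j).\tag{3.4}$$

It remains to obtain uniform margins. Each coordinate equals $T$, or equals $S\ge T$, or equals some $R\Theta_l\ge T$. We bound the contribution of each case to the marginal density at $t\in(0,1)$, writing $r_t=H^{-1}(t)\ge t$.

- The first case contributes at most $1$.
- The second requires $R\le r_t$ and contributes at most $\ell'(t)r_t^\kappa=\ell(t)^2/\ell(r_t)\le1$.
- In the third, condition on $\Theta_l=\theta\in(0,\infty)$. Then $t/\theta\le r_t$ and $S\le r_t$ are required, so the contribution is at most $\kappa t^{-1}r_t^\kappa\ell(r_t)=\kappa$.

The marginal densities are therefore bounded on $(0,1)$. Lemma 2 in the Appendix and (3.4) give the copula.

iii) By i), $\operatorname{ord}(C)\ge\kappa(L)$. If $\kappa(L)<\infty$, apply Lemma 3 to representations whose degrees tend to $\kappa(L)$. This gives one of degree $\kappa(L)$, and ii) applies. $\square$

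**Corollary 1.** *Let $L$ be a conditional tail copula with $\kappa=\kappa(L)<\infty$. Then $L(z')\le e^{2\kappa h}L(z)$ whenever $|\log(z'_l/z_l)|\le h$ for all $l$. Hence $L$ is locally Lipschitz and vanishes everywhere or nowhere. Further,*

$$L(sx,y)\ge s^\kappa L(x,y),\qquad 0<s\le1.\tag{3.5}$$

PROOF. Use (2.2) with degree $\kappa(L)$, homogeneity of $\nu$, and $D(sx,y)\supset sD(x,y)$. $\square$

*Example.* For $\theta>0$ and $a\ge1$ let

$$L(x,y)=\Big(\frac{\sum_jy_j^{-\theta}}{\sum_ix_i^{-\theta}+\sum_jy_j^{-\theta}}\Big)^{a/\theta}.$$

The case $a=1$ belongs to the Pareto (Clayton) copula. Let $W$ have $n$ independent Fréchet($\theta$) components. The image of $r^{a-1}dr\otimes\mathbb P_W$ under $(r,w)\mapsto rw$ gives, after normalization, a representation of degree $a$. Since $L(sx,y)$ is of order $s^a$ as $s\to0$, (3.5) shows that $\kappa(L)=a$. So every value in $[1,\infty)$ occurs.

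*Remark.* Let $L(x,y)=G(x/\min_jy_j)$ for a distribution function $G$ on $(0,\infty)^p$. Then $L$ has a representation of degree $\kappa$ if and only if $G$ is the law of $RW$, with $R^\kappa$ uniform and independent of $W$. For necessity take $y=\mathbf 1$ and the decomposition in the proof of ii). For sufficiency map $\kappa r^{\kappa-1}dr\otimes\mathbb P_W$ by $(r,w)\mapsto(rw,r\mathbf 1)$. This property of $G$ is the $\kappa$-unimodality of Olshen and Savage (1970).

At infinite order the regularity of Corollary 1 is lost completely.

**Theorem 2 (All conditional tail copulae).** *A function $L:(0,\infty)^n\to[0,1]$ is a conditional tail copula if and only if it has the following properties.*

*a) **(Scale invariance)** $L(sz)=L(z)$ for all $s>0$.*

*b) **(Baire class one)** $L$ is the pointwise limit of a sequence of continuous functions.*

*c) **(Sections)** For each $y$, $L(\cdot,y)$ is the pointwise limit of a sequence of continuous distribution functions on $(0,\infty)^p$.*

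For $p=1$, property c) says just that $L$ is nondecreasing in $x$. To see this, interpolate linearly on finite sets that exhaust a countable dense set containing the jumps.

PROOF. Necessity follows from $L=\lim_rL_{1/r}$ and $L_u(sz)=L_{us}(z)$.

For sufficiency let $\mathbb S=\{\theta\in[0,1]^q:\|\theta\|=1\}$. Let $\mathcal K$ be the convex set of Lipschitz functions $g$ on $[0,\infty)^p\times\mathbb S$ such that each $g(\cdot,\theta)$ is the distribution function of a law on $(0,\infty)^p$. By Lemma 4 in the Appendix and a), there are $g_r\in\mathcal K$ with $g_r(z/\|y\|)\to L(z)$ for all $z$.

Let $b_r\ge1$ be a Lipschitz constant of $g_r$. Choose $1=s_1>s_2>\dots\to0$ with $b_r\le s_r^{-1/2}$ for $r\ge2$, and put $\tau(s)=\max\{r:s\le s_r\}$. Then $b_{\tau(s)}\le b_1s^{-1/2}$. Let $\tilde Y_j=1/(1+\xi_j)$ with independent standard exponential $\xi_j$, and define $\tilde X$ by

$$\mathbb P(\tilde X\le x\mid\tilde Y)=g_{\tau(\|\tilde Y\|)}\big((x,\tilde Y)/\|\tilde Y\|\big).\tag{3.6}$$

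Each $\tilde Y_j$ has density at most $2$. Each $\tilde X_i$ has density at most $b_1\mathbb E\|\tilde Y\|^{-3/2}\le b_1\mathbb E(1+\xi_1)^2=5b_1$. Let $C$ be the copula from Lemma 2 with $b=5b_1$.

Fix $z$ and let $u$ be small. Given $\tilde Y\le uy$, the vector $(u/\tilde Y_j)_j$ is distributed as $(1/y_j+u\xi_j)_j$. In this representation $(ux,\tilde Y)/\|\tilde Y\|$ differs from $z/\|y\|$ by at most $c_zu\|\xi\|$, for a constant $c_z$. The Lipschitz constant in (3.6) is at most $b_1(1/(u\|y\|)+\|\xi\|)^{1/2}$. Therefore

$$L_u(z)=\mathbb E\big[g_{\tau(\|\tilde Y\|)}(z/\|y\|)\,\big|\,\tilde Y\le uy\big]+O(\sqrt u).\tag{3.7}$$

On the conditioning event $\tau(\|\tilde Y\|)\ge\tau(u\|y\|)\to\infty$. Hence $L_u(z)\to L(z)$. $\square$

*Example.* Every Baire-one function $f:(0,\infty)\to[0,1]$ gives a conditional tail copula $f(y_1/y_2)$. Thus $L$ may be nowhere differentiable, or equal to $1$ for $y_1=y_2$ and $0$ elsewhere. For $p=1$, the function $\Phi(\log(x/\|y\|))$ is a locally Lipschitz conditional tail copula which violates (3.5) for every $\kappa$. Every copula with this limit has $V(u)=o(u^a)$ for all $a$.

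## 4. Nonparametric estimators

Consider $m$ iid observations with continuous margins and copula $C$. Let $R^{(i)}$ be their rank vectors and $U^{(i)}$ their marginal probability transforms. By scale invariance we may fix $z\in(0,1]^n$. Put $\underline z=\min_lz_l$. For real $k>0$ let

$$\hat M(k)=\#\{i:R^{(i)}\le kz\},\qquad \hat N(k)=\#\{i:R_J^{(i)}\le ky\}.$$

Define $M(k)$ and $N(k)$ in the same way, with $mU^{(i)}$ in place of $R^{(i)}$. With $0/0=0$, set

$$\hat L_k=\frac{\hat M(k)}{\hat N(k)},\qquad L_k^*=\frac{M(k)}{N(k)},\qquad \bar L_k=\frac1k\int_k^{2k}\hat L_s\,ds.$$

The first is estimator (8.37) of Schmidt and Stadtmüller, and the second is its version for known margins. The third smooths the threshold plot with a box kernel. They use such smoothing to search for a plateau (see also Frahm, Junker and Schmidt (2005)).

Write $v(u)=\mathbb P(Y\le uy)$ and $e_k=\mathbb EN(k)=mv(k/m)$. Note that $V(\underline zu)\le v(u)\le V(u)\le u$. Given $N(k)$, the count $M(k)$ is binomial with success probability $L_{k/m}(z)$.

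Let $\Gamma_l(s)=\#\{i:mU_l^{(i)}\le s\}$. In each coordinate, the observations selected by rank and those selected by value form nested sets. Hence

$$|\hat M(k)-M(k)|\vee|\hat N(k)-N(k)|\le\sum_{l=1}^n\big|\Gamma_l(kz_l)-(\lfloor kz_l\rfloor\wedge m)\big|.\tag{4.8}$$

This bound is $O_P(\sqrt k)$, which may far exceed $N(k)$. For most thresholds much more is true. Let $1\le k\le m/6$ and

$$\Delta=\underline z^{-1}\max_l\sup_{0\le s\le3k}|\Gamma_l(s)-s|.$$

On $\{\Delta\le k\}$ and for $s\in[k,2k]$, put $M^\pm=M(s\pm\Delta)$, $N^\pm=N(s\pm\Delta)$ and

$$W(s)=\frac{(M^+-M^-)+(N^+-N^-)}{\sqrt{N^+}}.$$

Set $W=0$ on $\{\Delta>k\}$.

**Lemma 1.** *For every copula, $\mathbb E\Delta^2\le24nk/\underline z^2$. On $\{\Delta\le k\}$ we have $N^-\le\hat N(s)\le N^+$ and $\sqrt{N^+}\,|\hat L_s-L_s^*|\le W(s)$ for $s\in[k,2k]$. Moreover,*

$$\frac1k\int_k^{2k}\mathbb EW(s)\,ds\le\frac{40}{\underline z}\sqrt{\frac{n\,e_{3k}}k}.\tag{4.9}$$

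PROOF. The first claim follows from Doob's inequality for the martingales $(\Gamma_l(s)-s)/(1-s/m)$.

Let $\Delta\le k$. If $mU_l^{(i)}\le(s-\Delta)z_l$, then $R_l^{(i)}=\Gamma_l(mU_l^{(i)})\le sz_l$. If $mU_l^{(i)}>(s+\Delta)z_l$, then $R_l^{(i)}\ge\Gamma_l((s+\Delta)z_l)+1>sz_l$. So $M^-\le\hat M(s)\le M^+$ and $N^-\le\hat N(s)\le N^+$. Numerators never exceed denominators, and therefore both $\hat L_s$ and $L_s^*$ lie in

$$\big[M^-/N^+,\ (M^++N^+-N^-)/N^+\big].$$

This gives the second claim.

The $i$-th jump of $M$, or of $N$, is counted in the numerator of $W(s)$ only for $s$ in an interval of length $2\Delta$. For those $s$ we have $N^+\ge i$. Hence

$$\int_k^{2k}W(s)\,ds\le4\Delta\sum_{i\le N(3k)}i^{-1/2}\le8\Delta\sqrt{N(3k)}.$$

The Cauchy–Schwarz inequality yields (4.9). $\square$

## 5. A risk bound and asymptotic normality

**Theorem 3.** *If $C$ has conditional tail copula $L$ and $1\le k\le m/6$, then*

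$$\mathbb E|\bar L_k-L(z)|\le\sup_{k\le s\le2k}|L_{s/m}(z)-L(z)|+\frac{110\sqrt n}{\underline z\sqrt{e_k}}.$$

PROOF. Let $G=\{\Delta\le k,\ N(k)\ge e_k/2\}$. By Markov's inequality, $\mathbb P(G^c)\le5\sqrt{n/k}/\underline z+2/\sqrt{e_k}$. For $s\in[k,2k]$, Lemma 1 and the conditional binomial law give

$$\mathbb E|\hat L_s-L_{s/m}(z)|\le\mathbb P(G^c)+\sqrt{2/e_k}\;\mathbb EW(s)+(2e_k)^{-1/2}.$$

Average over $s$ and use (4.9), $e_k\le k$ and $e_{3k}\le3k$. $\square$

The next theorem concerns tail-independent conditioning variables, which Theorem 10 of Schmidt and Stadtmüller excludes.

**Theorem 4 (Asymptotic normality at a random threshold).** *Let $C$ have conditional tail copula $L$, and let $V(u)=o(u)$. Suppose that $k/m\to0$, $e_k\to\infty$ and $\sup_{k\le s\le2k}\sqrt{e_s}\,|L_{s/m}(z)-L(z)|\to0$. If $k'$ is uniform on $[k,2k]$ and independent of the sample, then*

$$\sqrt{\hat N(k')}\,\big(\hat L_{k'}-L(z)\big)\xrightarrow{d}\mathcal N\big(0,L(z)(1-L(z))\big).$$

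PROOF. We have $N(k')/e_{k'}\to1$ in probability. Conditioning on $k'$ and $N(k')$ proves the assertion with $N(k')$ and $L^*_{k'}$ in place of $\hat N(k')$ and $\hat L_{k'}$.

Now $\mathbb P(\Delta>k)\to0$. Since $e_{3k}=o(k)$, (4.9) gives $W(k')\to0$ in probability. By Lemma 1, $\hat N(k')/N(k')\to1$ and $\sqrt{N(k')}\,(\hat L_{k'}-L^*_{k'})\to0$ in probability. $\square$

## 6. Limits of consistency

For $\kappa>1$, let $\mathcal C_\kappa$ be the class of copulae that have a conditional tail copula and satisfy $\liminf_{u\to0}V(u)/u^\kappa>0$.

**Theorem 5 (Exact threshold conditions).** *Let $\kappa>1$ and $z=\mathbf 1$. Let $k=k(m)$ be integers with $k\to\infty$ and $k/m\to0$.*

*i) **(Ranks)** $\hat L_k\to L(\mathbf 1)$ in probability for every $C\in\mathcal C_\kappa$ if and only if*

$$k/m^{(2\kappa-2)/(2\kappa-1)}\to\infty.$$

*ii) **(Known margins, or averaged ranks)** Each of $L_k^*$ and $\bar L_k$ has this property if and only if $k/m^{(\kappa-1)/\kappa}\to\infty$.*

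*In both parts the counterexamples can be chosen with $L\equiv1/2$.*

For $\kappa=2$, the order of two independent variables, the boundaries are $m^{2/3}$ and $m^{1/2}$.

PROOF. The condition in ii) gives $e_k\to\infty$. Sufficiency then follows from the binomial law and Theorem 3. The condition in i) says that $m(k/m)^\kappa/\sqrt k\to\infty$. Then $e_k/\sqrt k\to\infty$, and (4.8) gives $\hat L_k-L_k^*\to0$ in probability.

For necessity it suffices to take $p=1$ and $q=2$, since coordinates can be repeated afterwards. Suppose that the condition in i) fails. Along a subsequence, the levels $u_r=k_r/m_r$ satisfy $m_ru_r^\kappa\le a\sqrt{k_r}$ for a constant $a$. After thinning, $k_r\ge81$, $u_1\le1/12$ and $u_{r+1}\le u_r^\kappa/12$.

**(Construction)** Put $h_r=u_rk_r^{-1/2}$ and $d_r=u_rk_r^{-1/4}$, so that $9h_r\le3d_r\le u_r$. Consider the segments

$$A_r=\{(u_r+t,\ u_r-d_r+t):0<t\le2h_r\},$$
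$$B_r=\{(u_r+d_r+t,\ u_r-2d_r+t):0<t\le d_r\},$$

and their mirror images $A_r',B_r'$ in the diagonal. All four lie in $[u_r/3,2u_r]^2$. Let $\omega$ put mass $dt$ on each of these segments and mass $\kappa t^{\kappa-1}dt$ on $\{(t,t):0<t\le1\}$. Its marginal densities are at most $\kappa+4$.

Let $\tilde Y$ have law proportional to $\omega$. The distribution function $H$ of $\|\tilde Y\|$ is continuous, and $H(t)\le t^\kappa+\sum_{u_r<t}4d_r=o(t)$. Attach a mark which is $1$ on the $A_r$, is $0$ on the $A_r'$, and is a fair coin elsewhere. Set $\tilde X=H(\|\tilde Y\|)$ for mark $1$ and $\tilde X=\infty$ for mark $0$.

Lemma 2 gives a copula under which $Y$ has law $\gamma\omega$ near the origin, for some $\gamma>0$. There, $X=H(\|Y\|)$ for mark $1$ and $X>1/4$ for mark $0$. In particular $V(u)\ge\gamma u^\kappa$ for small $u$.

**(The limit)** For fixed $(x,y)$ and small $u$,

$$L_u(x,y)=\frac12+\frac{\sum_r\{\omega(A_r\cap[0,uy])-\omega(A_r'\cap[0,uy])\}}{2\,\omega([0,uy])}.$$

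If $y_1=y_2$, the numerator vanishes. Let $y_1>y_2$; the other case is symmetric. If $[0,uy]$ meets $A_r\cup A_r'$, then $uy_2>u_r-d_r$. For large $r$ this forces $uy_1\ge u_r+2d_r$, so the box contains $B_r$. The fraction is thus bounded in modulus by the supremum of $h_r/d_r$ over these $r$. Only large $r$ occur as $u\to0$. Hence $L\equiv1/2$ and $C\in\mathcal C_\kappa$.

**(Inconsistency)** Take $m=m_r$ and drop the index from $k_r,u_r,h_r$. Let $T_0,T_1,T_2$ be the $k$-th smallest sample values of $X,Y_1,Y_2$. The counts of $\{Y_1\le u\}$ and $\{Y_2\le u\}$ are asymptotically normal and independent, because $V(u)=o(u)$. A marginal interval of length $ch$ contains $(c+o_P(1))\sqrt k$ observations. So $(T_1-u)/h$ and $(T_2-u)/h$ converge to independent standard normal variables. Also $T_0/u\to1$ in probability. The event

$$\Omega=\{u+h\le T_1\le u+2h,\quad u-h\le T_2\le u,\quad H(2u)\le T_0\le1/4\}$$

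therefore has a positive limiting probability.

On $\Omega$, $\hat N(k)$ counts the observations with $Y\in[0,T_1]\times[0,T_2]$, and $\hat M(k)$ counts those among them with mark $1$. These observations come from three sets.

- The square $[0,u-h]^2$ has $\omega$-mass at most $2u^\kappa$. It holds at most $(2\gamma a+o_P(1))\sqrt k$ observations. By symmetry, their marks centred at $1/2$ sum to $O_P(k^{1/4})$.
- The diagonal between $u-h$ and $u$ holds $o_P(\sqrt k)$ observations.
- The segment $A_r$ contributes between $(\gamma+o_P(1))\sqrt k$ and $(2\gamma+o_P(1))\sqrt k$ observations, all with mark $1$.

Consequently $\hat L_k\ge\frac12+\frac1{4(a+1)}-o_P(1)$ on $\Omega$. This proves i).

For ii), use the same construction with only the diagonal part of $\omega$. If the condition fails, $e_{3k}$ is bounded along a subsequence. There the event $\{N(3k)=0,\ \Delta\le k\}$ has probability bounded away from zero, and on it $L_k^*=\bar L_k=0$. $\square$

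*Remark.* The copula in i) has $V(2u_r)/V(u_r)\to\infty$. So a conditional tail copula of finite order does not entail hidden regular variation. If $k$ satisfies the condition in ii), this copula also meets all assumptions of Theorem 4 at $z=\mathbf 1$, with zero bias. The random threshold there cannot be replaced by $k$.

**Theorem 6 (Pointwise and uniform consistency).**

*i) Let $\hat k=\min\{k\in\mathbb N:\hat N(k)\ge m^{3/4}\}$. For each $z$ and every copula with a conditional tail copula, $\hat L_{\hat k}\to L(z)$ in probability.*

*ii) There is a compact segment $K\subset(0,\infty)^n$ with the following property. For every sequence of estimators $\tilde L_m$, even with known margins, there is a copula with an infinitely differentiable conditional tail copula $L$ for which $\sup_K|\tilde L_m-L|$ does not tend to zero in probability.*

Choosing $k$ through the joint count is discussed in Lalancette et al. (2021, Remark 1).

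PROOF. i) By (4.8) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\hat N(k)-e_k$ and $\hat M(k)-e_kL_{k/m}(z)$ are $O_P(\sqrt m)$ uniformly in $k$. Since $e_k-e_{k-1}\le q$, we get $e_{\hat k}=m^{3/4}+O_P(\sqrt m)$. As $v$ is positive and nondecreasing, $\hat k/m\to0$ in probability. Finally, $\hat L_{\hat k}=L_{\hat k/m}(z)+O_P(m^{-1/4})$.

ii) Let $G$ be the smooth distribution function of a law on $[1,2]^p$. Let $\chi_r$ be smooth $[0,1]$-valued functions with disjoint supports in $(1/4,3/4)$, each attaining the value $1$. With $|y|=\sum_jy_j$, put

$$g_r(x,y)=\{1-\chi_r(y_1/|y|)\}\,G(x/|y|)+\chi_r(y_1/|y|)\,G(2x/|y|).$$

These functions are smooth and scale invariant, and their restrictions belong to $\mathcal K$. They converge pointwise to $L=G(x/|y|)$. Let

$$K=\{z:x=\mathbf 1,\ |y|=1,\ 1/4\le y_1\le3/4,\ y_2=\dots=y_q\}.$$

Then $L=0$ on $K$, while $g_r(z_r)=1$ for some $z_r\in K$.

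Suppose that $\tilde L_m$ is uniformly consistent on $K$ whenever the limit is smooth. We choose the $s_r$ of construction (3.6) inductively. Given $s_1,\dots,s_r$, let $C_r$ be the copula built with $\tau\wedge r$ in place of $\tau$. By (3.7) its conditional tail copula is $g_r$. So there is $m_r\ge r$ with $\mathbb P_{C_r}(\tilde L_{m_r}(z_r)>1/2)\ge3/4$.

The vectors built with $\tau\wedge r$ and with $\tau$ can be coupled to agree unless $\|\tilde Y\|\le s_{r+1}$. By Lemma 2, we can choose an admissible $s_{r+1}<s_r/2$ so small that the final copula $C$ is within $1/(4m_r)$ of $C_r$ in total variation, whatever the later choices. Then $C$ has conditional tail copula $L$, but $\mathbb P_C(\tilde L_{m_r}(z_r)>1/2)\ge1/2$ for all $r$. This is a contradiction. $\square$

## 7. The best attainable rate

We now impose a second order condition at the single point $z$. For constants $c,\rho>0$,

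$$|L_u(z)-L(z)|\le cu^\rho,\qquad 0<u\le1/4.\tag{7.10}$$

Fix $C$ satisfying (7.10) and $\varepsilon\in(0,1/4]$. Let $\mathcal U(C)$ consist of the copulae $C'$ that give $Y$ the same law as $C$ does, have conditional tail copula $L'=\vartheta L$ for some $\vartheta\in[1-2\varepsilon,1]$, and satisfy (7.10) with the same $c$ and $\rho$. Thus the limit is known up to one scalar. Put

$$\mathcal R_m(C)=\inf_{\tilde L}\sup_{C'\in\mathcal U(C)}\mathbb E_{C'}|\tilde L-L'(z)|,$$

where the estimators may use the margins. Let $u_m$ solve $m\,v(u_m)\,u_m^{2\rho}=1$. Then $u_m\to0$.

**Theorem 7 (Local minimax rate).** *Let $C$ have conditional tail copula $L$ with $L(z)>0$, and let (7.10) hold. If $u_m\le1/8$, then*

$$\tfrac18\,\varepsilon(c\wedge1)L(z)\,u_m^\rho\le\mathcal R_m(C)\le\big(2^\rho c+110\sqrt n/\underline z\big)\,u_m^\rho.$$

*The rank estimator $\bar L_k$ with $k=mu_m$ achieves the upper bound.*

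PROOF. For this $k$ we have $k\ge e_k=u_m^{-2\rho}\ge1$ throughout $\mathcal U(C)$. Theorem 3 gives the upper bound.

For the lower bound we use Le Cam's two-point method (cf. Tsybakov (2009), Chapter 2). Let

$$Q=\{Y\le\tfrac14\mathbf 1\},\qquad Q'=\{Y\le u_my\}\subset Q,\qquad B=\{X_1>\tfrac14,\ Y_1>\tfrac14\}.$$

Then $B\cap Q=\emptyset$, $C(Q)\le1/4$ and $C(B)\ge1/2$. Put $\beta=C(\cdot\mid B)$. For a measure $\mu$ with mass $|\mu|$ and block margins $\mu_I,\mu_J$, define

$$\Psi\mu=\beta_I\otimes\mu_J+\mu_I\otimes\beta_J-\mu-|\mu|\beta.$$

This exchanges the $X$-values of $\mu$ with those of $\beta$. Both block margins of $\Psi\mu$ vanish. Hence, for any measurable $0\le w\le1_Q$, the measure $C^w=C+\Psi(wC)$ is nonnegative and is a copula with the same law of $Y$. Moreover,

$$C^w([0,t])=\int_{[0,t]}(1-w)\,dC,\qquad t\le\tfrac14\mathbf 1.\tag{7.11}$$

Let $\delta=\varepsilon(c\wedge1)u_m^\rho$. Let $C^0$ and $C^1$ correspond to $w=\varepsilon1_Q$ and $w=\varepsilon1_Q+\delta1_{Q'}$. By (7.11) their conditional tail copulae are $(1-\varepsilon)L$ and $(1-\varepsilon-\delta)L$. Condition (7.10) is clear for $C^0$, and for $C^1$ when $u\le u_m$. For $u_m<u\le1/4$, the remainder of $C^1$ is at most $(1-\varepsilon)cu^\rho+\delta\le cu^\rho$. So both copulae belong to $\mathcal U(C)$.

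Put $\sigma=\Psi(1_{Q'}C)$, so that $C^1=C^0+\delta\sigma$. The total variation norm of $\sigma$ is at most $4v(u_m)$. Both $C^0\pm\varepsilon\sigma$ are of the form $C^w$ and hence nonnegative, so $|d\sigma/dC^0|\le1/\varepsilon$. It follows that

$$\chi^2(C^1,C^0)\le4\delta^2v(u_m)/\varepsilon\le1/m.$$

The two sample laws therefore have Kullback–Leibler divergence at most $1$. By Pinsker's inequality their total variation distance is at most $1/\sqrt2$. The targets differ by $\delta L(z)$, so one of the two risks is at least $\frac12(1-1/\sqrt2)\delta L(z)\ge\delta L(z)/8$. $\square$

**Corollary 2 (The limit bounds the rate).** *Let $L$ be a conditional tail copula with $L(z)>0$. Every copula $C$ with this limit that satisfies (7.10) has*

$$\limsup_{m\to\infty}\frac{\log(1/\mathcal R_m(C))}{\log m}\le\frac{\rho}{2\rho+\kappa(L)},$$

*where the right side is $0$ if $\kappa(L)=\infty$. If $\kappa(L)<\infty$ and $c$ is large enough, there is such a copula with $\mathcal R_m(C)\asymp(\log m/m)^{\rho/(2\rho+\kappa(L))}$.*

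PROOF. We have $\log m/\log(1/u_m)=2\rho+\log v(u_m)/\log u_m$. By $v\le V$ and Theorem 1 iii), the lower limit of this is at least $2\rho+\kappa(L)$. Theorem 7 gives the first claim. The copula of Theorem 1 ii) with degree $\kappa(L)$ satisfies (7.10) for large $c$. By (3.4) it has $v(u)\asymp u^{\kappa(L)}/\log(e/u)$, which gives the second. $\square$

*Example.* For the $a$-th power of the Pareto limit in Section 3, the best exponent is $\rho/(2\rho+a)$. For $L=\Phi(\log(x/\|y\|))$, no copula admits a polynomial local minimax rate. This last statement is not vacuous, since construction (3.6) with $g_r\equiv L$ satisfies (7.10) with $\rho=1/2$ by (3.7).

## 8. Conclusion

Conditional tail copulae fall into two classes. Those that arise at finite tail order are exactly the ratios (2.2), and they inherit a Lipschitz property. The others obey only the conditions of Theorem 2. The degree $\kappa(L)$, which depends on the limit alone, fixes how rare the conditioning event must be. Under (7.10) it also fixes the best exponent of estimation at points where $L$ is positive.

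Without joint tail dependence, pointwise consistency remains possible but locally uniform consistency does not. The plain rank estimator may need a polynomially larger threshold than its known-margins version, and smoothing the threshold plot removes this loss. The rate-optimal threshold in Theorem 7 depends on $\rho$ and on the law of $Y$. We have not addressed its adaptive choice.

## A. Appendix

### A.1. Completion to a copula

**Lemma 2.** *Let $(\tilde X,\tilde Y)$ take values in $(0,\infty]^n$. Suppose that on $(0,1/4]$ each coordinate has a density bounded by $b\ge4$, and put $\gamma=1/(nb)$. Then there is a copula such that*

$$\mathbb P(Y\in B)=\gamma\,\mathbb P(\tilde Y\in B),\qquad\mathbb P(X\in A,Y\in B)=\gamma\,\mathbb P(\tilde X\in A,\tilde Y\in B)$$

*for Borel sets $A\subset(0,1/4]^p$ and $B\subset(0,1/4]^q$. For fixed $b$, the copula depends on the law of $(\tilde X,\tilde Y)$ in a way that is Lipschitz in total variation.*

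PROOF. Replace every coordinate above $1/4$ by an independent uniform variable on $(1/4,1/2]$. Let $\mu_0$ be $\gamma$ times the resulting law, and let $\mu$ be the sum of $\mu_0$ and its translate by $\frac12\mathbf 1$. The marginal densities $f_l$ of $\mu$ are at most $1/n$. Each has mean value $2\gamma$ on both halves of $(0,1]$.

Let $c_0$ be the copula density that equals $2$ if exactly one of $y_1,y_2$ exceeds $1/2$, and $0$ otherwise. Under $c_0$, given one coordinate, any other is uniform on $(0,1]$ or on one of its halves. Define the nonnegative measure

$$C(dz)=\mu(dz)+\Big(1+2\gamma(n-1)-\sum_lf_l(z_l)\Big)c_0(z)\,dz.$$

Its $l$-th marginal density is $f_l+1+2\gamma(n-1)-f_l-2\gamma(n-1)=1$. Only $\mu_0$ charges $\{y\le\frac14\mathbf 1\}$, which gives the two identities. The Lipschitz property is evident from the formula. $\square$

### A.2. Almost homogeneous measures

**Lemma 3.** *Let $\kappa\ge1$, and let Borel measures $\nu_r$ on $E$ satisfy (3.3) with $\varepsilon_r\to0$. If $\nu_r(D(x,y))-L(x,y)\nu_r(D(y))\to0$ for all $(x,y)\in(0,\infty)^n$, then $L$ has a representation of degree $\kappa$.*

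PROOF. Every compact subset of $E$ lies in some $D(s\mathbf 1)$, whose masses are bounded in $r$ by (3.3). So a subsequence converges vaguely to a Radon measure $\nu$. Testing (3.3) against nonnegative continuous functions of compact support shows that $\nu$ is homogeneous of degree $\kappa$.

Let $B$ be $D(x,y)$ or $D(y)$. It is compact, and its interior in $E$ contains $sB$ for all $s<1$. Thus $\nu(\partial B)\le(1-s^\kappa)\nu(B)\to0$ as $s\to1$. Hence $\nu_r(B)\to\nu(B)$ along the subsequence. This gives $\nu(D(\mathbf 1))=1$ and (2.2). $\square$

### A.3. Approximation by Lipschitz kernels

The separation argument below is a standard device for Baire-one functions; cf. Odell and Rosenthal (1975).

**Lemma 4.** *If $L$ satisfies b) and c) of Theorem 2, there are $g_r\in\mathcal K$ with $g_r(x,\theta)\to L(x,\theta)$ for all $x\in(0,\infty)^p$ and $\theta\in\mathbb S\cap(0,1]^q$.*

PROOF. Let $f_i\to L$ pointwise, with $f_i$ continuous and $[0,1]$-valued. Put $\mathbb S_r=\{\theta\in\mathbb S:\min_j\theta_j\ge1/r\}$ and $K_r=[1/r,r]^p\times\mathbb S_r$. We claim that $\mathcal K$ and the convex hull of $\{f_i:i\ge r\}$ have uniform distance zero on $K_r$. The lemma follows by taking $g_r\in\mathcal K$ within $1/r$ of this hull on $K_r$.

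Suppose that the claim fails. The Hahn–Banach and Riesz theorems, followed by dominated convergence, give a finite signed measure $\sigma$ on $K_r$ and $\eta>0$ with

$$\int L\,d\sigma\ge\eta+\sup_{g\in\mathcal K}\int g\,d\sigma.\tag{A.12}$$

Disintegrate $\sigma(dx,d\theta)=\sigma_\theta(dx)\pi(d\theta)$, where $\pi$ is the $\theta$-margin of $|\sigma|$ and each $\sigma_\theta$ has total variation norm one.

Let $G_1,G_2,\dots$ be the distribution functions of the finite rational mixtures of uniform laws on rational boxes in $(0,\infty)^p$. They are Lipschitz and weakly dense. So every continuous distribution function is a pointwise limit of a sequence of them. Put $h_i(\theta)=\int G_i\,d\sigma_\theta\in[-1,1]$. By c) and dominated convergence,

$$\int L(x,\theta)\,\sigma_\theta(dx)\le\sup_ih_i(\theta).$$

Hence there is a finite Borel partition $A_1,\dots,A_N$ of $\mathbb S_r$ with $\sum_i\int_{A_i}h_i\,d\pi>\int L\,d\sigma-\eta/2$.

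Choose compact $A_i'\subset A_i$ with $\sum_i\pi(A_i\setminus A_i')<\eta/4$. These sets are disjoint, so there is a Lipschitz partition of unity $(\psi_i)$ on $\mathbb S$ with $\psi_i=1$ on $A_i'$. Then $g=\sum_i\psi_i(\theta)G_i(x)$ belongs to $\mathcal K$ and satisfies $\int g\,d\sigma>\int L\,d\sigma-\eta$. This contradicts (A.12). $\square$
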